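# Generic quantitative stability of analytic stochastic mathematical programs with vertical complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how a stochastic mathematical program with vertical complementarity constraints (SMPVCC) depends on its probability distribution. The known quantitative estimates require feasibility of the perturbed problems, a uniform error bound and a linear growth condition. We remove these three requirements, on an open and dense set of distributions, when the integrands are uniformly analytic in the decision variable, the decision set is compact, convex and subanalytic, and the support set is compact. Near each feasible distribution in this set, the optimal value is Lipschitz continuous in the metric generated by the integrands. The sets of feasible, optimal and M-stationary points are Lipschitz continuous in the Hausdorff distance up to a power of a logarithm. After a random reweighting of finitely many fixed scenarios, the mean truncated error obeys a Hölder estimate with any exponent below one, for every pair of distributions. Examples show that a logarithm and an exceptional set are unavoidable, and that $C^\infty$ data do not suffice. Rates for discrete approximation and a central limit theorem follow for the same generic distributions.

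*2020 Mathematics Subject Classification.* Primary: 90C15, 90C31; Secondary: 90C33, 32B20.

*Key words and phrases.* SMPVCC, quantitative stability, generic distribution, M-stationary point, subanalytic set.

## 1. Introduction

Mathematical programs with equilibrium constraints describe decisions that must respect a complementarity system. When the data are random, their distribution is usually estimated or discretized before the problem is solved, and one needs to know how much this changes the answer.

We consider this question for the SMPVCC

$$
\begin{aligned}
\min\quad &\mathbb E_P[f(z,\xi)]\\
\text{s.t.}\quad &z\in Z,\qquad \min\{\mathbb E_P[F_1(z,\xi)],\dots,\mathbb E_P[F_l(z,\xi)]\}=0 .
\end{aligned}\tag{1}
$$

Here $Z\subset\mathbb R^n$, $F_i=(F_{i1},\dots,F_{im})$, the minimum is taken componentwise, and $P$ is a distribution on $\Xi\subset\mathbb R^q$. We write $\mathcal F_P$, $S_P$ and $V_P$ for the feasible set, the solution set and the optimal value.

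Birbil et al. [2] analyzed a simulation method for (1). Building on [18, 22], Liu [17] gave quantitative estimates in the metric $d_{\mathcal G}$ generated by the functions $f(z,\cdot)$ and $F_{ij}(z,\cdot)$. The main result [17, Theorem 3.3] rests on three hypotheses:

- **(H1)** $\mathcal F_Q\ne\emptyset$ for all $Q$ near $P$;
- **(H2)** $d(z,\mathcal F_Q)\le\beta\|\min_i\mathbb E_Q[F_i(z,\xi)]\|$ for some $\beta$, all $z\in Z$ and all $Q$ near $P$;
- **(H3)** $\mathbb E_P[f(z,\xi)]-V_P\ge\gamma\, d(z,S_P)$ on $Z$ for some $\gamma>0$.

For a Lipschitz objective, (H1) and (H2) imply that the feasible set and the optimal value move by $O(d_{\mathcal G}(P,Q))$. Adding (H3) gives a one-sided estimate for the solution set. These hypotheses are restrictive: (H2) and (H3) can both fail for every distribution (Example 1).

Other results take one of three routes. The first derives stability from constraint qualifications and second order conditions [8, 9, 12]. The second relaxes the constraints or settles for near-solutions [15, 23]. The third is generic. Constraint qualifications hold for most problems when the constraints can be perturbed freely [3, 24, 27], and tame problems with finitely many parameters are stable for most parameter values [4, 6, 14].

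The closest of these results is the theorem of Daniilidis and Pang [4] on generic strict continuity of tame set-valued mappings. It gives generic Lipschitz stability of (1) for analytic data and finite $\Xi$. For general $\Xi$ there are two obstacles. The expectations range over an infinite dimensional set, so there is no tame parametrization. Also, a change of distribution need not perturb the constraints freely, so a constraint qualification need not hold generically.

We treat arbitrary compact $\Xi$, for a compact convex subanalytic $Z$ and integrands that are analytic in $z$ (Assumption 3.1). The contributions are the following.

- Without (H1)–(H3), we find an open dense set of distributions near each of which
$$
\operatorname{dist}_H(\mathcal F_Q,\mathcal F_{Q'})+\operatorname{dist}_H(S_Q,S_{Q'})=O\big(d\log^\kappa(1/d)\big),\qquad |V_Q-V_{Q'}|=O(d),
$$
where $d=d_{\mathcal G}(Q,Q')$. The nearby problems are either all feasible or all infeasible. The logarithm disappears for data polynomial in $z$, and also in the Wasserstein metric for jointly analytic data (Theorem 3.6).
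- We quantify genericity. When any $P$ is randomly reweighted at finitely many fixed scenarios, its condition number exceeds $t$ with probability $O(t^{-\alpha})$ for each $\alpha<1$, uniformly in $P$. This yields an estimate $O(d_{\mathcal G}^\alpha)$ for the mean truncated error, valid for all pairs of distributions. The exponent $\alpha=1$ is impossible in the latter estimate.
- The set estimates also hold for M-stationary points, with no bound on the multipliers (Theorem 3.7).
- For feasible distributions in the open dense set, we obtain rates for discrete approximation and asymptotic normality of the sample optimal value.

Our theorem does not contain [17, Theorem 3.3], which allows continuous data and any $P$ satisfying its hypotheses. Examples 2 and 3 show that, once those hypotheses are dropped, one cannot allow all smooth data or all distributions. Our constants are not explicit.

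The proof writes every expectation as a combination of finitely many scenarios with smooth coefficients, and imposes transversality on the coefficients. Transversality relative to the generators of an ideal has been used in complex singularity theory [7]. Our measure estimate adapts Yomdin's quantitative Sard argument [30, 31], and its formulation is in the spirit of smoothed analysis [26].

Section 2 collects definitions and known results. Section 3 contains the stability analysis and the examples. Section 4 deals with discrete approximation.

## 2. Preliminaries

We use $\|\cdot\|$ for Euclidean and operator norms, $Dg$ for the derivative of $g$, $\nabla g$ for its transpose, and $\operatorname{vol}$ for Lebesgue outer measure. The distance from $z$ to a set $A$ is $d(z,A)$, and $\operatorname{dist}_H$ is the Hausdorff distance. The latter is $0$ if both sets are empty and $+\infty$ if exactly one is. An infeasible problem has value $+\infty$, and $|\infty-\infty|:=0$.

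The set of Borel probability measures on $\Xi$ is $\mathcal P(\Xi)$. For a finite signed measure $\mu$ we put $g_\mu(z):=\int g(z,\xi)\,\mu(d\xi)$. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1** ([16, 17]). A point $z\in\mathcal F_P$ is *M-stationary* if there are numbers $u_{ij}$ such that
$$
0\in\nabla f_P(z)-\sum_{i,j}u_{ij}\nabla F_{ij,P}(z)+\mathcal N_Z(z),\qquad u_{ij}F_{ij,P}(z)=0,
$$
and, for all $j$ and $i\neq i'$, either $\min(u_{ij},u_{i'j})>0$ or $u_{ij}u_{i'j}=0$. Here $\mathcal N_Z$ is the normal cone. The set of these points is denoted by $\mathcal M_P$.

We need three classical facts from analysis.

**Lemma 2.2.**

(a) *(Noether property and closure of modules; [11, Chapter 5], [13, Section 6.3].) Let $g_1,g_2,\dots$ be holomorphic maps from an open set $\Omega\subset\mathbb C^d$ to $\mathbb C^\sigma$, and let $A\subset\Omega$ be compact. There is $K$ with the following property. Every locally uniform limit of linear combinations of the $g_k$ can be written, near each point of $A$, as $\sum_{k\le K}b_kg_k$ with holomorphic functions $b_k$.*

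(b) *(Malgrange; [19, Chapter VI], [28, Chapter VI].) If $G$ is a real analytic $\sigma\times K$ matrix on an open set $U\subset\mathbb R^d$, then $G\cdot C^\infty(U,\mathbb R^K)$ is closed in the Fréchet space $C^\infty(U,\mathbb R^\sigma)$.*

(c) *(Markov's inequality; [29].) If a compact convex set $A\subset\mathbb R^n$ contains a ball of radius $r_0$, then every real polynomial $T$ of degree at most $k$ satisfies $\max_A\|\nabla T\|\le(2k^2/r_0)\max_A|T|$.*

We call a set or a map *definable* if it is globally subanalytic [5]. Semialgebraic sets and bounded subanalytic sets are definable. So is the restriction to a compact definable set of a function analytic near that set. Definability is preserved by first order formulas.

Every definable set is a finite disjoint union of connected definable analytic manifolds. Every definable family of nonempty sets has a definable selection. Definable bijections preserve dimension, and the boundary of a definable subset of $\mathbb R^K$ has dimension less than $K$. We also use the following results.

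**Lemma 2.3.**

(a) *([5], [10, Part I, Chapter 1].) A closed subanalytic set has a locally finite Whitney stratification by subanalytic analytic manifolds, such that each of finitely many prescribed subanalytic subsets is a union of strata.*

(b) *(Thom's first isotopy lemma; [10, Part I, Section 1.5].) Let $A$ be a closed Whitney stratified set. Let $\pi$ be an $\mathbb R^K$-valued map that is smooth near $A$ and proper on $A$, and let $B$ be an open ball centered at $0$. Suppose that $\pi$ is a submersion on each stratum at all points over $B$. Then there is a stratum-preserving homeomorphism $A\cap\pi^{-1}(B)\to(A\cap\pi^{-1}(0))\times B$ whose second component is $\pi$.*

(c) *([31, Chapter 5].) Consider a definable family of subsets of a fixed ball, each of dimension at most $k$. There is $C$ such that, for all $\varepsilon\in(0,1]$, each member is covered by at most $C\varepsilon^{-k}$ balls of radius $\varepsilon$. In particular, their $k$-dimensional Hausdorff measures are uniformly bounded.*

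## 3. Stability analysis

Let $H:=(f,(F_{ij}))$ be the vector of all integrands, and let $Z_\rho:=\{\zeta\in\mathbb C^n:d(\zeta,Z)\le\rho\}$. Except in Example 2, the following assumption is in force from now on.

**Assumption 3.1.** The set $\Xi$ is compact. The set $Z$ is compact, convex and subanalytic, with nonempty interior. For some $r>0$, the map $H$ extends from $Z\times\Xi$ to a continuous map on $Z_{2r}\times\Xi$ that is holomorphic in the interior of $Z_{2r}$ for each $\xi$.

The assumption does not involve $P$. The interior condition can be arranged by passing to the affine hull of $Z$. The condition on $H$ holds if $H$ is real analytic near $Z\times\Xi$, or polynomial in $z$ with coefficients continuous in $\xi$. By the identity theorem, the extension is unique and is real at real points.

For a signed measure $\mu$ put
$$
|\mu|_0:=\max_{Z}\|H_\mu\|_\infty,\qquad |\mu|_*:=\max_{Z_r}\|H_\mu\|_\infty .
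$$
Then $d_{\mathcal G}(P,Q):=|P-Q|_0$ is the pseudometric of [17], and "near" always refers to it. We also set $d_*(P,Q):=|P-Q|_*$. Our estimates use
$$
\Delta(P,Q):=d_{\mathcal G}(P,Q)\Big(1+\log\frac{d_*(P,Q)}{d_{\mathcal G}(P,Q)}\Big)^{\kappa},\tag{2}
$$
where $\kappa$ is fixed after Lemma 3.2. An expression of this form is read as $0$ when its first factor is $0$.

Let $M>0$ bound $\|H\|_\infty$ on $Z_r\times\Xi$, and define
$$
\omega(t):=\sup\{x(1+\log(2M/x))^\kappa:0\le x\le\min(t,2M)\}.
$$
The function $\omega$ is nondecreasing, and
$$
d_{\mathcal G}\le\Delta\le\min\{\omega(d_{\mathcal G}),\,Cd_*\},\qquad \omega(t)\le C(\alpha)\,t^\alpha\quad(0<\alpha<1).\tag{3}
$$

There are two cases in which no logarithm is needed.

- If the maps $H(\cdot,\xi)$ span a finite dimensional space, then $\Delta\le Cd_{\mathcal G}$ by equivalence of norms.
- If $H$ is Lipschitz in $\xi$ uniformly on $Z_r$, then $\Delta\le Cd_W$, where $d_W$ is the Wasserstein metric. This covers jointly analytic data, with $r$ small.

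### 3.1. Regular distributions

To compare objective values at different points, we work with pairs $x=(z,z')\in Y:=Z\times Z$. Put
$$
J(x,\xi):=\big(H(z,\xi),\nabla_zH(z,\xi),H(z',\xi),\nabla_zH(z',\xi)\big)\in\mathbb R^\sigma,
$$
where $\sigma=2(n+1)(1+lm)$. Let $U$ be the set of real pairs $(z,z')$ with $d(z,Z)<r$ and $d(z',Z)<r$. For a smooth map $b$ on $U$, let $\|b\|_s:=\max_{0\le j\le s}\max_Y\|D^jb\|$. Fix any dense sequence $\xi^1,\xi^2,\dots$ in $\Xi$.

**Lemma 3.2.** *There is $K\geq 1$ such that the matrix $G(x):=[J(x,\xi^1),\dots,J(x,\xi^K)]$ has the following property. For each integer $s\ge1$ there are $B_s,\kappa_s>0$ such that every finite signed measure $\mu$ admits $b\in C^\infty(U,\mathbb R^K)$ with*
$$
J_\mu=Gb\ \text{ on }Y,\qquad \|b\|_s\le B_s|\mu|_0\big(1+\log(|\mu|_*/|\mu|_0)\big)^{\kappa_s}.
$$

*Proof.* Step 1: finite generation. Since $H$ is uniformly continuous, $H_\mu$ is a uniform limit on $Z_{2r}$ of linear combinations of the $H(\cdot,\xi^k)$. The same combinations of the $J(\cdot,\xi^k)$ converge to $J_\mu$ locally uniformly in the interior of $Z_{2r}\times Z_{2r}$.

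Lemma 2.2(a), with $A=Z_r\times Z_r$, gives $K$, independent of $\mu$, and local holomorphic solutions of $J_\mu=Gb$. Taking real parts and using a smooth partition of unity on $U$, we obtain
$$
J_\mu\in\mathcal R:=G\cdot C^\infty(U,\mathbb R^K).
$$

Step 2: a bound for the coefficients. By Lemma 2.2(b), $\mathcal R$ is a Fréchet space, so the map $b\mapsto Gb$ onto $\mathcal R$ is open. Hence there are $s'$ and $C$, depending on $s$, with the following property. If $h\in\mathcal R$ and all derivatives of $h$ of order at most $s'$ are bounded on $U$ by $A>0$, then $h=Gb$ for some $b$ with $\|b\|_s\le CA$.

Step 3: smallness near $Z$. If $|\mu|_0=0$, then $J_\mu=0$ and we take $b=0$. Otherwise put
$$
\varepsilon:=|\mu|_0,\qquad \Lambda:=1+\log(|\mu|_*/\varepsilon),\qquad k:=\lceil2\Lambda\rceil,\qquad \delta:=r/(2k^2).
$$
Let $g$ be a component of $H_\mu$, let $z\in Z$, and let $T$ be the Taylor polynomial of $g$ at $z$ of degree $k$. Cauchy's inequalities along complex lines give
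$$
|g(\zeta)-T(\zeta)|\le2^{-k}|\mu|_*\qquad\text{for }\|\zeta-z\|\le r/2.\tag{4}
$$
By the choice of $k$, the right-hand side is at most $\varepsilon$. Thus $|T|\le2\varepsilon$ on the convex set $\{y\in Z:\|y-z\|\le r/2\}$. This set contains a homothetic copy of $Z$ of fixed ratio, and hence a ball whose radius $r_0$ is independent of $z$.

Repeated use of Lemma 2.2(c) gives $|\partial^\beta T(z)|\le2\varepsilon(2k^2/r_0)^{|\beta|}$ for every multi-index $\beta$. Summing the Taylor expansion, we get $|T(\zeta)|\le2\varepsilon e^{nr/r_0}$ for complex $\zeta$ with $\|\zeta-z\|\le\delta$. Therefore $|g|\le C\varepsilon$ on $Z_\delta$. By Cauchy's inequalities, its derivatives of order $j$ are $O(\varepsilon\delta^{-j})$ on $Z_{\delta/2}$.

Step 4: cutting off. Take a smooth function $\chi$ that equals $1$ on $Y$, is supported within distance $\delta/2$ of $Y$, and has derivatives of order $j$ of size $O(\delta^{-j})$. Then $h:=\chi J_\mu\in\mathcal R$, and its derivatives up to order $s'$ are bounded by
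$$
C\varepsilon\delta^{-s'-1}\le C\varepsilon\Lambda^{2s'+2}.
$$
Step 2 now gives the assertion with $\kappa_s=2s'+2$. ∎

We fix $K$ and $G$, and take $\kappa:=\kappa_1$ in (2). In particular,
$$
\max_Y\|J_Q-J_P\|\le C\Delta(P,Q).\tag{5}
$$

Next we introduce a notion of critical point that requires no constraint qualification. Let $I$ range over the sets of pairs $(i,j)$ that contain at least one pair for each $j$. Put
$$
F_I:=(F_{ij})_{(i,j)\in I},\qquad G_I(z):=[F_I(z,\xi^1),\dots,F_I(z,\xi^K)],\qquad E_I(z):=\operatorname{range}G_I(z).
$$
By Lemma 3.2, $F_{I,Q}(z)\in E_I(z)$ for every $Q$ and every $z\in Z$.

Partition $Z$ into finitely many definable analytic manifolds $X$ on each of which every $G_I$ has constant rank. For $\tau=(X,I)$ define
$$
\begin{aligned}
\mathcal A^\tau_P&:=\{z\in X: F_{I,P}(z)=0,\ F_{ij,P}(z)>0\text{ for }(i,j)\notin I\},\\
\mathcal C^\tau_P&:=\{z\in\mathcal A^\tau_P:\ \nabla f_P(z)-\nabla F_{I,P}(z)u\perp T_zX\text{ for some }u\in\mathbb R^I\}.
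\end{aligned}
$$
The sets $\mathcal A_P^\tau$ partition $\mathcal F_P$. Further, let
$$
\mathcal C_P:=\bigcup_\tau\mathcal C^\tau_P,\qquad
\mathcal D_P:=\{(z,z')\in\mathcal C_P\times\mathcal C_P:f_P(z')<f_P(z)\}.
$$

We identify $A\subset Z$ with $A\times Z\subset Y$, which preserves Hausdorff distances. Each of the finitely many sets
$$
\mathcal F_P,\quad\mathcal M_P,\quad\mathcal A^\tau_P,\quad\mathcal C^\tau_P,\quad\mathcal C_P,\quad\mathcal D_P\tag{6}
$$
then has the form $\{x\in Y:(x,J_P(x))\in\Sigma\}$. Here $\Sigma\subset Y\times\mathbb R^\sigma$ is definable, independent of $P$, and invariant under $(x,y)\mapsto(x,\theta y)$ for $\theta>0$. Associate with it
$$
W:=\{(x,p)\in Y\times\mathbb R^K:(x,G(x)p)\in\Sigma\},\qquad W[a]:=\{x\in Y:(x,a(x))\in W\}.
$$
The set $W$ is definable. If $\theta J_P=Ga$ on $Y$ with $\theta>0$, then the corresponding set in (6) equals $W[a]$.

By Lemma 2.3(a), fix a Whitney stratification of $Y\times\mathbb R^K$ in which each of these sets $W$, and its closure, is a union of strata. Let $T_w$ be the tangent space of the stratum through $w=(x,p)$. For $a\in C^\infty(U,\mathbb R^K)$ put
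$$
\pi_a(w):=p-a(x),\qquad \nu_a(w):=\min_{\|\lambda\|=1}\ \max_{v\in T_w,\ \|v\|\le1}\lambda^TD\pi_a(w)v .
$$
Thus $\nu_a(w)>0$ exactly when $D\pi_a(w)$ maps $T_w$ onto $\mathbb R^K$. Moreover,
$$
|\nu_a(w)-\nu_{a'}(w)|\le\|Da(x)-Da'(x)\|.\tag{7}
$$

**Definition 3.3.** Let $\gamma>0$. The map $a$ is *$\gamma$-transversal* if $\max\{\|\pi_a(w)\|,\nu_a(w)\}>\gamma$ for all $w\in Y\times\mathbb R^K$. A distribution $P$ is *$\gamma$-regular* if $\theta J_P=Ga$ on $Y$ for some $\theta\in[1,K+1]$ and some $\gamma$-transversal $a$. It is *regular* if it is $\gamma$-regular for some $\gamma$.

The next lemma plays the role of the error bound (H2).

**Lemma 3.4.** *Let $a$ be $\gamma$-transversal and $\|a'-a\|_0\le\gamma$. Then, for each of the sets $W$ and each $x_0\in W[a']$,*
$$
d(x_0,W[a])\le\|a'-a\|_0/\gamma .
$$

*Proof.* We begin with the descent argument familiar from the theory of metric regularity. Put $w_0:=(x_0,a'(x_0))\in W$. Let $\bar w$ minimize the coercive function
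$$
\varphi(w):=\|\pi_a(w)\|+\gamma\|w-w_0\|
$$
over $\operatorname{cl}W$. Since $\varphi(\bar w)\le\varphi(w_0)\le\|a'-a\|_0\le\gamma$, transversality gives $\nu_a(\bar w)>\gamma$.

Suppose that $\pi_a(\bar w)\neq0$, and take $\lambda=-\pi_a(\bar w)/\|\pi_a(\bar w)\|$ in the definition of $\nu_a$. We obtain a curve in the stratum of $\bar w$, with initial speed at most $1$, along which $\|\pi_a\|$ decreases at an initial rate greater than $\gamma$. The stratum lies in $\operatorname{cl}W$, so this contradicts minimality. Hence
$$
\pi_a(\bar w)=0,\qquad \|\bar w-w_0\|\le\|a'-a\|_0/\gamma .
$$

Since $W$ need not be closed, it remains to approximate $\bar w$ by points of $W\cap\pi_a^{-1}(0)$. The map $\pi_a$ is proper on $Y\times\mathbb R^K$, and it is a submersion on each stratum over the open ball of radius $\gamma$. Let $\Phi$ be the homeomorphism given by Lemma 2.3(b). Choose $w_k\in W$ with $w_k\to\bar w$, and write $\Phi(w_k)=(y_k,c_k)$. The points $\Phi^{-1}(y_k,0)$ belong to $W\cap\pi_a^{-1}(0)$ and converge to $\bar w$. ∎

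Most constant shifts of a smooth map are transversal.

**Lemma 3.5.** *Let $s>2n+1$ be an integer and $A>0$. There is $C$ such that, whenever $\|a\|_s\le A$ and $0<\gamma\le1$, the set*
$$
\mathcal B(a,\gamma):=\{c\in[0,1]^K:\ a+c\text{ is not }\gamma\text{-transversal}\}
$$
*satisfies $\operatorname{vol}\mathcal B(a,\gamma)\le C\gamma^{1-2n/(s-1)}$.*

*Proof.* A point $c\in[0,1]^K$ lies in $\mathcal B(a,\gamma)$ exactly when some $w$ satisfies
$$
\|\pi_a(w)-c\|\le\gamma,\qquad\nu_a(w)\le\gamma.\tag{8}
$$

First replace $a$ by a polynomial map $T$ of degree less than $s$, with coefficients in a fixed bounded box. All $w$ satisfying (8) then lie in a fixed compact definable subset of $Y\times\mathbb R^K$, which meets finitely many strata. Let $E$ be the part of this subset where $\nu_T\le\gamma$. The sets $E$ and $\pi_T(E)$ form uniformly bounded definable families, indexed by $(T,\gamma)$.

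Definable selection gives a definable family of sets $E'\subset E$ that $\pi_T$ maps bijectively onto $\pi_T(E)$. Thus $\dim E'\le K$, and by Lemma 2.3(c) the $K$-dimensional measure of $E'$ is uniformly bounded.

Split $E'$ into finitely many manifolds, each contained in a stratum. Those of dimension less than $K$ have null image. On those of dimension $K$, the tangent space at $w$ lies in $T_w$. Hence the restricted derivative of $\pi_T$ has smallest singular value at most $\gamma$, and its other singular values are bounded. The area formula gives $\operatorname{vol}\pi_T(E)\le C\gamma$.

Every point of $\mathcal B(T,\gamma)$ lies in $\pi_T(E)$ or within distance $\gamma$ of its boundary. By Lemma 2.3(c), this boundary is covered by $C\gamma^{1-K}$ balls of radius $\gamma$. Consequently
$$
\operatorname{vol}\mathcal B(T,\gamma)\le C\gamma.\tag{9}
$$
With $C\ge1$, this also holds for $\gamma>1$.

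For general $a$, put $\rho:=\gamma^{1/(s-1)}$ and cover $Y$ by at most $C\rho^{-2n}$ balls of radius $\rho$ centered in $Y$. Let $T_k$ be the Taylor polynomial of $a$ of degree $s-1$ at the $k$-th center. Its coefficients are bounded in terms of $A$. Since $Y$ is convex,
$$
\|a-T_k\|+\|Da-DT_k\|\le C\gamma
$$
on the part of $Y$ in the $k$-th ball. By (7) and (8), $\mathcal B(a,\gamma)\subset\bigcup_k\mathcal B(T_k,C\gamma)$. Summing (9) over $k$ completes the proof. ∎

### 3.2. Optimal solutions

We measure the change in problem (1) by
$$
\operatorname{Err}(P,Q):=\max\{\operatorname{dist}_H(\mathcal F_P,\mathcal F_Q),\ \operatorname{dist}_H(S_P,S_Q),\ |V_P-V_Q|\}.
$$
For $c\in[0,1]^K$, let
$$
P^c:=\frac{P+\sum_{k=1}^Kc_k\delta_{\xi^k}}{1+\sum_{k=1}^Kc_k},
$$
where $\delta_\xi$ is the unit mass at $\xi$. The following is our main result.

**Theorem 3.6.** *Let Assumption 3.1 hold. There is a condition number $R:\mathcal P(\Xi)\to[1,\infty]$ with the following properties, where $\mathcal U:=\{P:R(P)<\infty\}$.*

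(i) *The set $\mathcal U$ is open for $d_{\mathcal G}$ and dense for the total variation metric. For each $\alpha\in(0,1)$ there is $C_\alpha$ such that*
$$
\operatorname{vol}\{c\in[0,1]^K:R(P^c)>t\}\le C_\alpha t^{-\alpha}\qquad\text{for all }P\in\mathcal P(\Xi),\ t\ge1 .\tag{10}
$$

(ii) *If $P\in\mathcal U$ and $d_{\mathcal G}(P,Q),\,d_{\mathcal G}(P,Q')\le1/R(P)$, then*
$$
\operatorname{Err}(Q,Q')\le R(P)\,\Delta(Q,Q').
$$
*In particular, $\mathcal F_Q\ne\emptyset$ if $\mathcal F_P\neq\emptyset$.*

(iii) *If $P\in\mathcal U$ and $\mathcal F_P\ne\emptyset$, there is $L_P$ such that*
$$
|V_Q-V_{Q'}|\le L_P\,d_{\mathcal G}(Q,Q')\qquad\text{for all }Q,Q'\text{ near }P.
$$
*Moreover, for each $\bar z\in S_P$ there are numbers $u_{ij}$ such that $\ell:=f-\sum u_{ij}F_{ij}$ satisfies, as $Q\to P$,*
$$
V_Q-V_P=\mathbb E_Q[\ell(\bar z,\xi)]-\mathbb E_P[\ell(\bar z,\xi)]+O\big(\Delta(P,Q)^2\big).\tag{11}
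$$

(iv) *For each $\alpha\in(0,1)$ there is $C'_\alpha$ such that, for all $P,Q\in\mathcal P(\Xi)$,*
$$
\int_{[0,1]^K}\min\{1,\operatorname{Err}(P^c,Q^c)\}\,dc\le C'_\alpha\,d_{\mathcal G}(P,Q)^\alpha .
$$

We first prove a local result. Let $L>0$ be a common Lipschitz constant of the functions $f(\cdot,\xi)$ on $Z$, and put
$$
C_0:=(K+1)B_1,\qquad C_1:=1+2C_0(1+L).
$$

**Proposition 1.** *Let $P$ be $\gamma$-regular with $\gamma\le1$, and write $\eta:=2C_0\Delta(P,Q)/\gamma$.*

(a) *If $C_0\Delta(P,Q)\le\gamma/2$, then $Q$ is $\gamma/2$-regular, and each set in (6) is within Hausdorff distance $\eta$ of its counterpart for $Q$.*

(b) *Let $z\in\mathcal A_P^\tau$ with $\tau=(X,I)$, and let $\Pi$ be the orthogonal projection onto $E_I(z)$. Then $\Pi F_{I,P}:X\to E_I(z)$ is a submersion at $z$. There is a neighborhood of $z$ in $X$ on which, for every $Q$, the maps $F_{I,Q}$ and $\Pi F_{I,Q}$ have the same zeros.*

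(c) *We have $S_P\subset\mathcal C_P$, and $f_P$ takes finitely many values on $\mathcal C_P$.*

(d) *There is $\rho>0$ such that, for all $Q$ sufficiently near $P$,*
$$
\operatorname{Err}(P,Q)\le C_1\Delta(P,Q)/\gamma,\qquad\{z\in\mathcal C_Q:d(z,S_P)<\rho\}\subset S_Q .
$$

*Proof.* Let $\theta$ and $a$ be as in Definition 3.3.

Part (a). Apply Lemma 3.2 to $Q-P$ with $s=1$, and put $a':=a+\theta b$. Then $\theta J_Q=Ga'$ on $Y$ and $\|a'-a\|_1\le C_0\Delta(P,Q)\le\gamma/2$. By (7), both $a$ and $a'$ are $\gamma/2$-transversal. Now apply Lemma 3.4 in both directions.

Part (b). Put $x=(z,z)$ and $w=(x,a(x))$. The stratum through $w$ lies in the set $W$ associated with $\mathcal A^\tau$. At every point $((y,y'),p)$ of that set we have $y\in X$ and $G_I(y)p=0$. Hence every $v=((\dot z,\dot z'),\dot p)\in T_w$ satisfies
$$
\dot z\in T_zX,\qquad (DG_I(z)\dot z)\,a(x)+G_I(z)\dot p=0 .
$$
The identity $\theta F_{I,P}(y)=G_I(y)a(y,y')$ holds on $Y$. It can be differentiated there because $Y$ is the closure of its interior. Combining the two relations gives
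$$
\theta\,DF_{I,P}(z)\dot z=-G_I(z)\,D\pi_a(w)v .
$$
Since $\pi_a(w)=0$, we have $\nu_a(w)>0$, so $D\pi_a(w)T_w=\mathbb R^K$. Therefore $DF_{I,P}(z)T_zX\supset E_I(z)$, which is the first assertion.

As $G_I$ has constant rank on $X$, the space $E_I(y)$ depends continuously on $y\in X$. Thus $\Pi$ is injective on $E_I(y)$ for $y\in X$ near $z$. The second assertion follows because $F_{I,Q}(y)\in E_I(y)$.

Part (c). Let $z\in S_P$, and choose $\tau$ with $z\in\mathcal A^\tau_P$. By (b), all zeros of $\Pi F_{I,P}$ in $X$ near $z$ are feasible, and the Lagrange multiplier rule applies to this equality constraint on $X$. Hence $z\in\mathcal C^\tau_P$.

Each $\mathcal C^\tau_P$ is definable, so it is a finite union of connected manifolds. A tangent vector to one of them is tangent to $X$ and is annihilated by $DF_{I,P}$. It is therefore annihilated by $Df_P$. So $f_P$ is constant on each of these manifolds.

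Part (d). Take $Q$ so near $P$ that (a) applies. If $\mathcal F_P=\emptyset$, then $\mathcal F_Q=\emptyset$ and there is nothing to prove. Otherwise both problems have solutions, and $\operatorname{dist}_H(\mathcal F_P,\mathcal F_Q)\le\eta$ gives
$$
|V_Q-V_P|\le d_{\mathcal G}(P,Q)+L\eta.\tag{12}
$$
By (c), there is $\rho>0$ such that
$$
f_P\ge V_P+2L\rho\quad\text{on }\mathcal C_P\setminus S_P.\tag{13}
$$
Assume also that $2d_{\mathcal G}(P,Q)+L\eta<L\rho$, so that $\eta<\rho$. Since $Q$ is regular, $S_Q\subset\mathcal C_Q$.

Let $z\in S_Q$. Then $d(z,\mathcal C_P)\le\eta$ by (a), and $f_P(z)<V_P+L\rho$ by (12). By (13), every point of $\mathcal C_P\setminus S_P$ is farther than $\rho$ from $z$. Hence $d(z,S_P)\le\eta$.

Next let $z\in\mathcal C_Q$ with $d(z,S_P)<\rho$, and suppose $z\notin S_Q$. For any $z'\in S_Q$ we have $(z,z')\in\mathcal D_Q$. By (a), there is $(y,y')\in\mathcal D_P$ with $\|y-z\|<\rho$. Then $y\in\mathcal C_P\setminus S_P$ and $d(y,S_P)<2\rho$, contradicting (13). This proves the asserted inclusion.

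Finally, each $\bar z\in S_P$ satisfies $d(\bar z,\mathcal C_Q)\le\eta<\rho$, so the inclusion gives $d(\bar z,S_Q)\le\eta$. Thus $\operatorname{dist}_H(S_P,S_Q)\le\eta$. Together with (12), this is the estimate for $\operatorname{Err}$. ∎

*Proof of Theorem 3.6.* Put
$$
\gamma(t):=\max\{2C_0\,\omega(1/t),\ 2C_1/t\}.
$$
Let $R(P)$ be the least integer $t\ge1$ such that $\gamma(t)\le1$ and $P$ is $\gamma(t)$-regular, with $R(P)=\infty$ if there is none. Since $\gamma(t)\to0$, the set $\mathcal U$ consists exactly of the regular distributions.

Part (i). Openness follows from Proposition 1(a) and (3).

Fix $s>2n+1$. Lemma 3.2 with $\mu=P$ gives $J_P=Ga$ on $Y$ with $\|a\|_s\le C|P|_*\le CM$. This bound is independent of $P$. Moreover,
$$
\Big(1+\sum_kc_k\Big)J_{P^c}=G(a+c)\quad\text{on }Y.
$$
So, for each integer $t$ with $\gamma(t)\le1$, Lemma 3.5 bounds the left-hand side of (10) by $C\gamma(t)^{1-2n/(s-1)}$. By (3), $\gamma(t)=O(t^{-\beta})$ for every $\beta<1$. Choose $\beta$ and $s$ with $\beta(1-2n/(s-1))\ge\alpha$. This proves (10) for large integers $t$, and enlarging the constant gives it for all $t\geq 1$.

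In particular, $P^c\in\mathcal U$ for almost every $c$. Letting $c\to0$ through such values proves density.

Part (ii). Let $t=R(P)$ and $Q_s:=(1-s)Q+sQ'$ for $s\in[0,1]$. Then $d_{\mathcal G}(P,Q_s)\le1/t$, so $C_0\Delta(P,Q_s)\le\gamma(t)/2$. By Proposition 1(a), every $Q_s$ is $\gamma(t)/2$-regular.

By (2), $\Delta(Q_s,Q_{s_0})=|s-s_0|\Delta(Q,Q')$. Since $2C_1/\gamma(t)\le t$, Proposition 1(d) gives, for each $s_0\in[0,1]$,
$$
\operatorname{Err}(Q_s,Q_{s_0})\le t\,|s-s_0|\,\Delta(Q,Q')\qquad\text{for }s\text{ near }s_0 .
$$
Let $s^*$ be the supremum of the $s\in[0,1]$ with $\operatorname{Err}(Q,Q_s)\le ts\Delta(Q,Q')$. The last estimate at $s_0=s^*$ and the triangle inequality show that the supremum is attained and equals $1$.

Part (iii). Constants in this part may depend on $P$ and $\bar z$. Choose $\tau=(X,I)$ with $\bar z\in\mathcal C^\tau_P$, and extend an associated multiplier $u$ by zero outside $I$. Then $\bar z$ is a critical point of $\ell_P|_X$, and $\ell_P(\bar z)=V_P$.

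By Proposition 1(a), for $Q$ near $P$ there is $z_Q\in\mathcal C^\tau_Q$ with $\|z_Q-\bar z\|\le C\Delta(P,Q)$. If $\Delta(P,Q)=0$, we take $z_Q=\bar z$. By Proposition 1(d), $z_Q\in S_Q$, so $V_Q=\ell_Q(z_Q)$. Hence
$$
V_Q-V_P-\ell_{Q-P}(\bar z)=\big[\ell_P(z_Q)-\ell_P(\bar z)\big]+\big[\ell_{Q-P}(z_Q)-\ell_{Q-P}(\bar z)\big].
$$
The first bracket is $O(\Delta^2)$ by criticality, and the second is $O(\Delta^2)$ by (5). This proves (11).

For the Lipschitz estimate, work in a chart of $X$ at $\bar z$. Put $\phi_Q:=\Pi F_{I,Q}$, where $\Pi$ projects onto $E_I(\bar z)$. By Proposition 1(b), $D\phi_P(\bar z)$ has a right inverse $A$. By (5), $\phi_{Q'}\to\phi_P$ in $C^1$ near $\bar z$ as $Q'\to P$. Since $\phi_Q(z_Q)=0$,
$$
\|\phi_{Q'}(z_Q)\|\le\sqrt{lm}\;d_{\mathcal G}(Q,Q').
$$
Thus, for $Q,Q'$ near $P$, the map $v\mapsto v-\phi_{Q'}(z_Q+Av)$ is a $\tfrac12$-contraction of the ball $\{v\in E_I(\bar z):\|v\|\le2\|\phi_{Q'}(z_Q)\|\}$ into itself. Its fixed point gives $y\in X$ with
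$$
\phi_{Q'}(y)=0,\qquad\|y-z_Q\|\le Cd_{\mathcal G}(Q,Q').
$$
By Proposition 1(b), $F_{I,Q'}(y)=0$. The components outside $I$ remain positive, so $y\in\mathcal F_{Q'}$. Therefore
$$
V_{Q'}\le f_{Q'}(y)\le V_Q+Cd_{\mathcal G}(Q,Q').
$$
Exchanging $Q$ and $Q'$ completes this part.

Part (iv). The integrand is a definable function of $c$, and hence measurable. Put $d=d_{\mathcal G}(P,Q)$ and $\beta=\sqrt\alpha$. We may assume $0<d<1$. By (3),
$$
\Delta(P^c,Q^c)\le\Delta(P,Q)\le\delta:=Cd^\beta,
$$
where we take $C\ge1$, so that $\delta\ge d$. If $\delta\geq 1$, the integral is trivially at most $\delta^\beta$, so assume $\delta<1$.

Let $s\in[\delta,1]$ and suppose $R(P^c)\le s/\delta$. Then $d_{\mathcal G}(P^c,Q^c)\le d\le1/R(P^c)$, and part (ii) gives $\operatorname{Err}(P^c,Q^c)\le s$. By (10), the integral is therefore at most
$$
\delta+\int_\delta^1C_\beta(\delta/s)^\beta\,ds\le C\delta^\beta\le C'_\alpha d^\alpha .\qquad∎
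$$

### 3.3. M-stationary points

Since (1) is nonconvex, numerical methods usually return stationary points. In [17, Theorem 3.4], stationary pairs are shown to be upper semicontinuous, without a rate, provided that they stay in a compact set. For the stationary points themselves we obtain two-sided rates. The multipliers may be unbounded, and the sets $\mathcal M_Q$ need not be closed.

**Theorem 3.7.** *Let Assumption 3.1 hold, and let $R$ and $\mathcal U$ be as in Theorem 3.6. If $P\in\mathcal U$ and $d_{\mathcal G}(P,Q),\,d_{\mathcal G}(P,Q')\le1/R(P)$, then*
$$
\operatorname{dist}_H(\mathcal M_Q,\mathcal M_{Q'})\le R(P)\,\Delta(Q,Q').
$$
*Theorem 3.6(iv) also holds with $\operatorname{dist}_H(\mathcal M_{P^c},\mathcal M_{Q^c})$ in place of $\operatorname{Err}(P^c,Q^c)$.*

*Proof.* The set $\mathcal M_P$ appears in (6). So, if $P$ is $\gamma$-regular with $\gamma\le 1$, Proposition 1(a) gives
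$$
\operatorname{dist}_H(\mathcal M_P,\mathcal M_Q)\le C_1\Delta(P,Q)/\gamma\qquad\text{for }Q\text{ near }P.
$$
The proofs of parts (ii) and (iv) used only three properties of $\operatorname{Err}$: this local estimate, the triangle inequality, and definability in $c$. All three hold here. ∎

### 3.4. Examples

In the first example Theorem 3.6 applies, although (H2) and (H3) fail for every distribution. It also shows that a logarithm is needed.

**Example 1.** Let $Z=[-1,1]^2$, $\Xi=[0,2\pi]$, $l=2$ and $m=1$. Put
$$
\psi(x,\xi)=\sum_{k\ge1}10^{-k}\sin(kx)\cos(k\xi),
$$
$$
f=\tfrac12z_1^2-\psi(z_1,\xi),\qquad F_1=z_1z_2-\psi(z_1,\xi),\qquad F_2=1 .
$$
Assumption 3.1 holds with $r=1$. For every $Q$ we have $|\psi_Q'|,|\psi_Q''|\le\frac12$. Hence $\phi_Q(x):=\int_0^1\psi'_Q(sx)\,ds$ satisfies $x\phi_Q(x)=\psi_Q(x)$ and $|\phi_Q|,|\phi_Q'|\le\frac12$.

The feasible set is the union of the segment $\{z_1=0\}$ and the graph of $\phi_Q$. All optimal solutions have first coordinate $x_Q$, the unique root of $x=\psi_Q'(x)$.

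For small $s>0$, the point $(s,\phi_Q(s)+s)$ has residual $s^2$ and distance at least $s/2$ from $\mathcal F_Q$. So (H2) fails. Along the graph, $f_Q-V_Q\le(z_1-x_Q)^2$ while $d(z,S_Q)\ge|z_1-x_Q|$. So (H3) fails, even on $\mathcal F_Q$.

Now let $P$ dominate a positive multiple of Lebesgue measure. Such distributions are dense. For large $k$,
$$
Q_k:=P+\pi^{-1}10^{-k}\cos(k\xi)\,d\xi
$$
is a distribution. With $\varepsilon_k:=10^{-2k}$, we have
$$
\psi_{Q_k}(x)-\psi_P(x)=\varepsilon_k\sin(kx),\qquad d_{\mathcal G}(P,Q_k)=\varepsilon_k .
$$
At $x=\pi/(2k)$ the functions $\phi_{Q_k}$ and $\phi_P$ differ by $2k\varepsilon_k/\pi$, which is much smaller than $x$. Therefore
$$
\operatorname{dist}_H(\mathcal F_P,\mathcal F_{Q_k})\ge k\varepsilon_k/\pi .\tag{14}
$$

The derivative of $x-\psi_P'(x)$ lies in $[\frac12,\frac32]$, so
$$
\tfrac23k\varepsilon_k|\cos(kx_{Q_k})|\le|x_{Q_k}-x_P|\le2k\varepsilon_k .
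$$
Thus $k(x_{Q_k}-x_P)\to0$. Since $\limsup_k|\cos(kx_P)|=1$, we get $\operatorname{dist}_H(S_P,S_{Q_k})\ge k\varepsilon_k/2$ for infinitely many $k$.

As $k=\log(1/\varepsilon_k)/\log100$, neither set is Lipschitz in $d_{\mathcal G}$ on any nonempty open set of distributions, and $\kappa\ge1$ is necessary. The argument for (14) also applies to $P^c$ and $Q_k^c$, with $\varepsilon_k$ divided by $1+\sum_jc_j$. Hence Theorem 3.6(iv) fails for $\alpha=1$, whichever scenarios are chosen.

**Example 2** (smooth data do not suffice). Let $w:[0,1]\to[0,1]$ be continuous and satisfy no Hölder condition at any point [1]. Its graph is closed, so it is the zero set of some $h\in C^\infty(\mathbb R^2)$. Take $Z=[0,1]^2$, $\Xi=\{0,1\}$ and
$$
f=z_2,\qquad F_1=(h(z),\,z_1-\xi),\qquad F_2=(1,1).
$$
If $Q$ has mean $t$, then $\mathcal F_Q=S_Q=\{(t,w(t))\}$ and $V_Q=w(t)$. The metric $d_{\mathcal G}$ is the distance between the means. So no Hölder estimate holds at any distribution.

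**Example 3** (exceptional distributions exist). Let $Z=[0,1]$, $\Xi=[-1,1]$, $f=-z$, $F_1=z\xi$ and $F_2=1$. The problem is always feasible. Its value is $-1$ when $\mathbb E_Q[\xi]=0$ and $0$ otherwise. It is therefore discontinuous at every distribution with mean zero.

## 4. Discrete approximation

We now replace $P$ by a distribution $P_N$ with at most $N$ atoms. Throughout this section Assumption 3.1 holds, $P\in\mathcal U$ and $\mathcal F_P\ne\emptyset$. Constants may depend on $P$. Put
$$
e_N:=\max\{\operatorname{Err}(P,P_N),\ \operatorname{dist}_H(\mathcal M_P,\mathcal M_{P_N})\}.
$$
By Theorems 3.6 and 3.7,
$$
e_N\le R(P)\Delta(P,P_N)\le Cd_*(P,P_N)\qquad\text{if }d_{\mathcal G}(P,P_N)\le1/R(P).\tag{15}
$$
Finiteness of $e_N$ implies that the discrete problem is feasible, with no relaxation of its constraints.

We first consider atoms chosen by a fixed procedure.

**Corollary 1.**

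(i) *Suppose that $H$ is Lipschitz in $\xi$ uniformly on $Z_r$. Let $P_N$ be the Voronoi projection of $P$ onto points $\xi_1,\dots,\xi_N\in\Xi$, which moves all mass to a nearest $\xi_i$. Put $\beta_N:=\max_{\xi\in\Xi}\min_i\|\xi-\xi_i\|$. Then $e_N\le C\beta_N$ whenever $\beta_N$ is small enough.*

(ii) *Without this Lipschitz condition, there are $C,b>0$ such that, for all large $N$, some $P_N$ with at most $N$ atoms satisfies $e_N\le C\exp(-bN^{1/n})$.*

*Proof.* Part (i). We have $d_*(P,P_N)\le Cd_W(P,P_N)\le C\beta_N$; see [21, Lemma 4.9]. Apply (15).

Part (ii). We use the classical device of matching moments. Cover $Z$ by finitely many balls of radius $r/2$ centered in $Z$. The Taylor coefficients of $H(\cdot,\xi)$ of order at most $k$ at the centers define a continuous map from $\Xi$ to a space of dimension at most $C(k+1)^n$.

By Carathéodory's theorem, the mean of this map under $P$ equals its mean under a distribution $P_N$ with at most $C(k+1)^n+1$ atoms. The Taylor estimate (4), which holds for every degree, gives $d_{\mathcal G}(P,P_N)\le2^{1-k}M$. Take $k$ of order $N^{1/n}$, and use (15) together with $\Delta\le Cd_{\mathcal G}^{1/2}$. ∎

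For random samples, [17, Corollary 2] requires lower bounds on the mass of small balls and leaves the dependence of the exponent on $\varepsilon$ unspecified. The next result needs no such lower bounds. Its second part is a limit theorem of the type in [25], but it requires neither a constraint qualification nor a unique solution. Probabilities are understood as outer probabilities where necessary.

**Corollary 2.** *Let $P_N$ be the empirical distribution of $N$ independent samples from $P$.*

(i) *There are $C,b>0$ such that*
$$
\operatorname{Prob}(e_N>\varepsilon)\le Ce^{-bN\varepsilon^2}\qquad\text{for all }N\ge1,\ \varepsilon\in(0,1].
$$

(ii) *With $\bar z$ and $\ell$ as in Theorem 3.6(iii), $\sqrt N(V_{P_N}-V_P)$ converges in distribution to the normal law with mean $0$ and variance $\operatorname{Var}_P[\ell(\bar z,\xi)]$, which may be zero.*

*Proof.* Part (i). The mean value inequality for holomorphic functions gives
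$$
d_*(P,P_N)^2\le C\int_{Z_{2r}}\|H_{P_N}-H_P\|^2 .
$$
By independence, the expectation of the right-hand side is at most $C/N$. Changing one sample point changes $d_*(P,P_N)$ by at most $2M/N$. McDiarmid's inequality [20] therefore yields
$$
\operatorname{Prob}\big(d_*(P,P_N)>CN^{-1/2}+s\big)\le\exp\big(-Ns^2/(2M^2)\big).
$$
After adjusting constants, $\operatorname{Prob}(d_*(P,P_N)>s)\le Ce^{-bNs^2}$ for all $s>0$. Take $s$ to be a sufficiently small fixed multiple of $\varepsilon$ and apply (15).

Part (ii). The same estimates show that $d_{\mathcal G}(P,P_N)\to0$ and $\sqrt N\Delta(P,P_N)^2\to0$ in probability. The assertion follows from (11) and the classical central limit theorem. ∎
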